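# Understanding What a Smooth Policy Costs in Visual Reinforcement Learning: Sharp Rates under Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for visual reinforcement learning (RL) assume that the policy is $L$-Lipschitz in the representation and that distractors move the representation by at most $\varrho$. We ask how well the best such policy can perform. We consider environments whose optimal $Q$-function is a Lipschitz function of the representation and the action. The discontinuous greedy policy then has test regret $O(\varrho)$. For Lipschitz policies that are deterministic or log-concave, we determine the exact order of the minimax test regret in $w=\varrho+1/L$. It is $\sqrt w$ when the discount factor $\gamma$ is below $1/2$, it is $\sqrt{w\log(1/w)}$ at $\gamma=1/2$, and it is
$$w^{\beta/(1+\beta)},\qquad \beta=\log_2(1/\gamma),$$
when $\gamma>1/2$. The Lipschitz constant needed for a small regret is therefore exponential in the effective horizon, even without distractors. Up to a logarithm, dimension enters only through the smaller of the representation and action dimensions. The lower bound comes from a Lipschitz environment that finds the policy's decision boundary by bisection. The upper bound shows that no environment can find a suitably randomized boundary faster.

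## 1. Introduction

A visual RL agent maps an image to a representation with an encoder, and maps the representation to an action with a policy head. At deployment, distractors such as a new background disturb the representation. Lyu, Wan, Li, and Lu (2024) bound the resulting generalization gap. The distractor term in their bound is proportional to $L\varrho$, where $L$ is the Lipschitz constant of the head and $\varrho$ is the representation deviation. They regard the Lipschitz assumption as mild, since neural networks satisfy it, and they suggest controlling $L$ as one way to generalize better.

A small gap is useful only if the policy also performs well. This raises a question that their bound leaves open: *among the heads that satisfy the smoothness assumption, how good is the best one in the testing environment?*

We study this question under favorable conditions. The environment is known, and its dynamics do not change at test time. The encoder keeps everything that the critic needs, and the critic is Lipschitz. The heads are deterministic or, more generally, output a log-concave distribution such as a truncated Gaussian.

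Let $k$ be the smaller of the representation and action dimensions. For fixed $\gamma>1/2$, we show that the minimax test regret has order
$$\big(k(\varrho+1/L)\big)^{\beta/(1+\beta)},\qquad \beta=\log_2(1/\gamma).$$
The order in $\varrho+1/L$ is exact, and the dependence on $k$ is exact up to a logarithm. At $\gamma=0.99$ the exponent is about $1/70$, whereas the greedy policy has regret linear in $\varrho$. Taking $L$ large does not close this difference, because the lower bound also holds for heads that are merely continuous.

The reason is that a continuous head must pass through bad actions when it switches between two good ones. The switching region can be made thin, so that a fixed state distribution seldom meets it. In closed loop, however, every action tells the environment which side of the region the state is on. The environment can halve its distance to the region at each step, and only discounting limits the damage. To match this rate, we construct a random partition whose boundary no adaptive process can locate faster than by bisection, in any dimension.

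## 2. Related Work

**Generalization in reparameterizable RL.** Wang, Zheng, Xiong, and Socher (2019) bound the generalization gap of Lipschitz policies in reparameterized environments. Lyu et al. (2024) add the encoder and the distractors. Neither work compares the best Lipschitz policy with the optimal policy. Our worst case over distractors is a representation-space version of the state adversary of Zhang et al. (2020).

**Near-optimal smooth policies.** Bukharin et al. (2023) show that, in smooth environments with finitely many actions, a softmax policy with Lipschitz constant $O(1/\varepsilon)$ loses $O(\varepsilon/(1-\gamma))$. Our lower bound shows that no such guarantee holds for deterministic or log-concave heads in continuous control. The closest quantitative result we know for continuous actions is in arXiv:2612.46989. It obtains a defect of order $1/L$ for an actor that crosses between separated greedy branches, measured under a prescribed distribution. In our problem the distribution responds to the actor, which makes the exponent depend on $\gamma$.

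The qualitative obstruction to making discrete choices continuously is classical (Sontag, 1999; Lamport, 2012). Simchowitz, Pfrommer, and Jadbabaie (2025) prove exponential error compounding for smooth, simply stochastic policies in imitation learning. Their obstruction is statistical, whereas ours persists when the environment is known.

**Techniques.** Random partitions with truncated exponential thresholds go back to Bartal (1996), and volume dilation is the usual way to show that their dimension dependence is necessary. Counting transcripts to control adaptivity is familiar from Dwork et al. (2015). Line search for a decision boundary appears in Lowd and Meek (2005). Section 6 uses Gaussian smoothing of a perturbed maximum (Abernethy, Lee, Sinha, & Tewari, 2014; Berthet et al., 2020). Our main technical contributions are the two matching adaptive estimates, Lemmas 4 and 5.

## 3. Preliminaries

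**Reinforcement Learning.** The action set $\mathcal A$ is the closed Euclidean unit ball of $\mathbb R^m$. The reward $r$ is bounded, the horizon is infinite, and $\gamma\in(0,1)$. The dynamics are reparameterized as
$$s_0=\mathcal I(\xi_{\rm init}),\qquad s_{t+1}=\mathcal T(s_t,a_t,\xi_t),$$
where the $\xi_t$ are i.i.d. and independent of $\xi_{\rm init}$. We write $Q^*$ for the optimal action-value function and $J^*$ for the optimal expected return. All maps are Borel measurable.

**Visual RL Setting.** The encoder is a map $\phi:\mathcal S\to\mathbb R^d$. A *$\varrho$-distractor* is a map $f:\mathcal S\to\mathcal S$ with $\|\phi(f(s))-\phi(s)\|\le\varrho$ for all $s$. A *head* $\pi$ assigns a distribution on $\mathcal A$ to each $z\in\mathbb R^d$. We write $J(\pi,f)$ for the expected return when $a_t\sim\pi(\phi(f(s_t)))$.

**Smooth Heads.** The class $\Pi_L$ consists of the heads for which every $\pi(z)$ is log-concave and
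$$W_1(\pi(z),\pi(z'))\le L\|z-z'\|,$$
where $W_1$ is the Wasserstein distance. Point masses are log-concave, so $\Pi_L$ contains all deterministic $L$-Lipschitz heads. For $L=\infty$ we require only continuity in $W_1$.

**Test Regret.** We define
$$\mathrm{Reg}_\varrho(\pi)=\underbrace{J^*-J(\pi,\mathrm{id})}_{\text{training suboptimality}}+\underbrace{\sup_f\,[J(\pi,\mathrm{id})-J(\pi,f)]}_{\text{generalization gap}},$$
where $f$ ranges over $\varrho$-distractors. Throughout,
$$k=\min\{d,m\},\qquad w=\varrho+1/L,\qquad 0<kw\le1 .$$
The symbols $\lesssim$ and $\asymp$ hide universal constants, except for any dependence shown in a subscript.

## 4. An Environment That Bisects the Policy

We now construct the environment for the lower bound, with $d=m=k$. Let $B$ be the closed unit ball of $\mathbb R^k$ and fix $R\in(0,1]$. Let $\mathcal C\subset B$ be a maximal set with pairwise distances at least $1/8$. We call its elements *codewords*. Every point of $B$ is within $1/8$ of a codeword.

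Let $\psi$ equal $1$ on $[0,1/32]$, equal $0$ on $[1/16,\infty)$, and be linear in between. Let $P$ be the nearest-point projection onto $RB$. Define
$$\mathrm{round}(a)=\sum_{c\in\mathcal C}\psi(\|a-c\|)\,c,\qquad 
\ell(z,a)=\mathrm{dist}(a,\mathcal C)+\big(\|P(z)-Ra\|-R/8\big)_+ .$$
The loss $\ell$ asks the agent to output a codeword close to $z/R$. The state is $s=(z,y,b,\delta)\in\mathbb R^k\times B\times B\times[0,1]$, and the encoder is $\phi(s)=z$.

> **Algorithm 1: The bisecting environment**
>
> 1. Sample $y$ uniformly from $RB$. Set $z=y$, $b=0$, $\delta=1$.
> 2. At each step, receive the action $a$ and pay the reward $-\ell(z,a)/2$. Then update, in this order:
>    - $b\leftarrow(1-p)\,b+p\,\mathrm{round}(a)$, where $p=(2\delta-1)_+$;
>    - $z\leftarrow z+\frac{\delta}{2k}\big(2\psi(\|a-b\|)-1\big)(y-Rb)$;
>    - $\delta\leftarrow\delta/2$.

Suppose that each action $a_j$ lies within $1/32$ of a codeword $c_j$. Then $b=c_0$ from the first update on, and
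$$z_j=Rc_0+(1+x_j/k)(y-Rc_0),\qquad x_0=0,\qquad x_{j+1}=x_j\pm2^{-j-1},\tag{1}$$
with the plus sign exactly when $c_j=c_0$. The state moves away from $Rc_0$ when the agent repeats its first choice, and back toward it otherwise.

This environment satisfies the smoothness assumptions that Lyu et al. (2024) place on the dynamics, reward and encoder.

**Lemma 1 (Regularity).** *In Algorithm 1, $Q^*(s,a)=r(s,a)=-\ell(z,a)/2$, and this function is $1$-Lipschitz in $z$ and in $a$. For every $\eta\in(0,1]$, the coordinates $y,b,\delta$ can be rescaled so that $\mathcal T$ is $(1+\eta)$-Lipschitz in the state and $O(1/\eta)$-Lipschitz in the action, uniformly in $k$ and $R$.*

*Proof.* We have $\ell\ge0$, and for every $z$ some codeword has zero loss. The optimal value is therefore zero at every state, so $Q^*=r$. The function $\ell$ is $1$-Lipschitz in $z$ and $2$-Lipschitz in $a$.

At most one term of $\mathrm{round}$ is nonzero at any point, so $\mathrm{round}$ maps $B$ into $B$ and is $32$-Lipschitz. For two inputs, write $[v]$ for the norm of the difference in a coordinate $v$, and use primes for updated values. With a universal constant $C$,
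$$[b']\le[b]+4[\delta]+32[a],\qquad [z']\le[z]+C([y]+[b]+[\delta]+[a]),$$
while $[y']=[y]$ and $[\delta']\le[\delta]$. In the coordinates $(z,My,Mb,M^2\delta)$, every off-diagonal state coefficient is $O(1/M)$ and every action coefficient is $O(M)$. Take $M$ to be a large constant multiple of $1/\eta$. ∎

## 5. Theoretical Analysis on the Test Regret

We make one assumption, which says that the encoder is adequate for the critic.

**Assumption 1.** *There is a function $q:\mathbb R^d\times\mathcal A\to\mathbb R$, $1$-Lipschitz in each argument, with $Q^*(s,a)=q(\phi(s),a)$.*

Other Lipschitz constants reduce to these by rescaling the reward and the representation. Suppose, for example, that $r$ and $\mathcal T$ are Lipschitz and that the state Lipschitz constant of $\mathcal T$ is below $1/\gamma$. Then $Q^*$ is Lipschitz (Rachelson & Lagoudakis, 2010), so the assumption holds for rescaled raw pixels.

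For a class $\Pi$ of heads, define the minimax test regret
$$\mathfrak R(\Pi)=\sup\ \inf_{\pi\in\Pi}\mathrm{Reg}_\varrho(\pi).$$
The supremum is over environments and encoders that satisfy Assumption 1 with the given $d,m,\gamma$. In particular, the head may depend on the environment.

Put $\Delta(z,a)=\max_{a'}q(z,a')-q(z,a)$. This function takes values in $[0,2]$, is $2$-Lipschitz in $z$, and is $1$-Lipschitz in $a$. Telescoping the Bellman equation gives the standard identity
$$J^*-J(\pi,f)=\mathbb E\sum_{t\ge0}\gamma^t\Delta(\phi(s_t),a_t).\tag{2}$$
We first record what happens without a smoothness requirement.

**Lemma 2 (Unrestricted heads).** *For the class of all heads, $\mathfrak R\asymp\varrho/(1-\gamma)$.*

*Proof.* If $a$ is greedy at $z'$ and $\|z-z'\|\le\varrho$, then $\Delta(z,a)\le2\varrho$. By (2), a greedy head has regret at most $2\varrho/(1-\gamma)$.

For the converse, let $\mathcal S=[-\varrho,\varrho]$, and let the state be $\pm\varrho$ with equal probability and never change. Take $\phi(s)=(s,0,\dots,0)$, $r(s,a)=(sa^{(1)}-|s|)/2$ and $f\equiv0$, where $a^{(1)}$ is the first coordinate of $a$. Every head loses $\varrho/2$ per step in expectation. ∎

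The rate for smooth heads is expressed through the function
$$G_\gamma(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\min\{1,2^tx\}.$$
For $x>0$, let $\Psi_\gamma(x)$ be the unique $\varepsilon\in(0,1]$ with $\varepsilon=G_\gamma(x/\varepsilon)$. Both functions are nondecreasing. For $C\ge1$, the definitions give
$$G_\gamma(Cx)\le C\,G_\gamma(x),\qquad \Psi_\gamma(Cx)\le C\,\Psi_\gamma(x),\qquad \Psi_\gamma(x)\ge\min\{1,\sqrt x\}.\tag{3}$$

### 5.1 The lower bound

We use the following isoperimetric inequality (Dyer & Frieze, 1991; Lovász & Simonovits, 1993). Let $\nu$ be a log-concave probability measure on a convex set of diameter at most $D$, and let $S_1,S_2$ be measurable sets at distance at least $u$. Then the complement of $S_1\cup S_2$ has measure at least $(2u/D)\min\{\nu(S_1),\nu(S_2)\}$. For a degenerate $\nu$, one applies the inequality in the affine hull of its support.

**Lemma 3 (Commitment to one codeword).** *If $a$ has a log-concave law on $B$, then*
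$$\min_{c\in\mathcal C}\mathbb E\|a-c\|\le4160\;\mathbb E\,\mathrm{dist}(a,\mathcal C).$$

*Proof.* Let $\mu=\mathbb E\,\mathrm{dist}(a,\mathcal C)$. The balls of radius $1/32$ around the codewords are at least $1/16$ apart. The mass $p$ outside them is at most $32\mu$.

Suppose that the ball around some $c$ has mass at least $(1-p)/2$. By isoperimetry, the other balls have total mass at most $16p$. Hence $\mathbb E\|a-c\|\le\mu+2\cdot17p\le1089\mu$.

Otherwise the balls can be split into two groups, each of mass at least $(1-p)/4$. Then $p\ge(1-p)/64$, so $p\ge1/65$ and $\mu\ge1/2080$. The claim follows from $\|a-c\|\le2$. ∎

Put $\mu_0=1/(32\cdot4160)$ and $\ell_t=\ell(z_t,a_t)$. The next lemma gives a lower bound on the accumulated loss that doubles at every step.

**Lemma 4 (Finding the boundary).** *For every $\pi\in\Pi_L$ in Algorithm 1, there is a $\varrho$-distractor under which at least one of the following holds:*

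*(a) $\mathbb E\ell_0\ge\mu_0R/8$;*

*(b) $\displaystyle\sum_{j\le t}\mathbb E\ell_j\ge\frac{\mu_0}{256}\min\{1,2^tkw/R\}$ for all $t\ge0$.*

*If $\varrho=0$, this distractor is the identity.*

*Proof.* **Step 1: exposed points.** For $a\sim\pi(z)$, put
$$\mu(z)=\mathbb E\,\mathrm{dist}(a,\mathcal C),\qquad D_c(z)=\mathbb E\|a-c\|.$$
These functions are continuous, and they are $L$-Lipschitz if $L<\infty$. Define
$$Z=\{z:\mu(z)\ge\mu_0\},\qquad E=\{z:\mathrm{dist}(z,Z)\le\varrho\},\qquad V_c=\{z:D_c(z)<1/16\}.$$
We call the points of $E$ *exposed*. The distractor replaces an exposed $z$ by its lexicographically smallest nearest point in the closed set $Z$, and changes nothing else.

Since $D_c+D_{c'}\ge1/8$ for $c\ne c'$, the open sets $V_c$ are disjoint. For the same reason, $D_c$ is the smallest of the functions $D_{c'}$ on $V_c$. By Lemma 3, every $z\notin Z$ has a unique *label* $c(z)$ with $D_{c(z)}(z)<1/32$. We need the following property.

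> (W) Suppose that a ray starts at $z\notin E$ and first leaves $V_{c(z)}$ at $z''$. Then $\|z''-z\|\ge w/32$, and the open segment of length $w/32$ just before $z''$ lies in $E$.

To see this, let $z'$ be the last point before $z''$ at which $D_{c(z)}=1/32$. By Lemma 3, the segment $[z',z'')$ lies in $Z$. Its length is at least $1/(32L)$. Since $z\notin E$, we have $\|z-z'\|>\varrho$, and the segment of length $\varrho$ before $z'$ lies in $E$. Finally, $\varrho+1/(32L)\ge w/32$.

**Step 2: the ideal run.** In the *ideal run* from $y$, the agent plays $c(z_j)$ until the first time $\tau(y)$ at which $z_j\in E$. In the actual run, call time $j$ a *failure* if $z_j\in E$, or if $z_j\notin E$ and $\|a_j-c(z_j)\|>1/32$.

If $z_j\in E$, the conditional expected loss is at least $\mu_0$. If $z_j\notin E$, the conditional expected loss is at least $\mu(z_j)$, while Markov's inequality and Lemma 3 bound the conditional probability of failure by $\mu(z_j)/\mu_0$. So time $j$ is a failure with probability at most $\mathbb E\ell_j/\mu_0$. By (1), the two runs visit the same states up to and including the first failure. Hence
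$$\mathbb P(\tau\le t)\le\mu_0^{-1}\sum_{j\le t}\mathbb E\ell_j.\tag{4}$$

**Step 3: many initial segments cross a boundary.** The ball of radius $R(1-\frac1{4k})$ has probability at least $3/4$. Let $U$ be the set of points $y$ in this ball with $y\notin E$ and $\|y-Rc(y)\|\le R/4$. At the other points of the ball, the expected initial loss is at least
$$\min\{\mu_0,\ R/4-R/32-R/8\}\ge\mu_0R.$$
So (a) holds unless $\mathbb P(U)\ge5/8$, which we now assume.

Define the dilation $H_{c,h}(z)=Rc+(1+h)(z-Rc)$. For $y\in U$ and $0\le h\le1/k$, the point $H_{c(y),h}(y)$ lies in $RB$. The map $H_{c,1/k}$ multiplies volume by at least $2$, and the sets $V_c$ are disjoint. So the points $y\in U$ with $H_{c(y),1/k}(y)\in V_{c(y)}$ have total probability at most $1/2$. The remaining set $Y\subset U$ has probability at least $1/8$.

**Step 4: dilating a whole run.** Fix $t$. If $\mathbb P(\tau\le t)\ge1/16$, then (4) gives the inequality in (b). Otherwise $Y'=Y\cap\{\tau>t\}$ has probability at least $1/16$.

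Take $y\in Y'$, put $c=c(y)$, and let $z_0,\dots,z_t$ be its ideal run. Recursion (1) is bisection on the parameter interval $[0,1]$. The point with parameter $0$ lies in $V_c$, and the point with parameter $1$ does not. By induction on $t$, there is $j\le t$ such that $c(z_j)=c$ and the point with parameter $x_j+2^{-t}$ is outside $V_c$. Therefore
$$h^*:=\min\{h\ge0:\ H_{c,h}(z_j)\notin V_{c(z_j)}\text{ for some }j\le t\}\le2^{-t}/k.$$

As $h$ increases, each point $H_{c,h}(z_j)$ moves along a ray at speed at most $R/2$. Apply (W) to an index $j$ that attains $h^*$. It shows that $h^*\ge\frac w{16R}$, and that $H_{c,h}(z_j)\in E$ for all $h\in(h^*-\frac w{16R},h^*)$.

For such $h$, each of the points $H_{c,h}(z_0),\dots,H_{c,h}(z_t)$ is either exposed or has the same label as before dilation. By (1), the ideal run from $H_{c,h}(y)$ follows these points until it meets $E$. Thus
$$H_{c,h}(y)\in V_c\cap RB\cap\{\tau\le t\}.\tag{5}$$

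For each fixed $h\in[0,2^{-t}/k]$, the points $y\in Y'$ that satisfy (5) have probability at most $\mathbb P(\tau\le t)$. This holds because the dilations do not decrease volume and the $V_c$ are disjoint. Integrating over $h$ gives
$$\frac1{16}\cdot\frac w{16R}\le\frac{2^{-t}}k\,\mathbb P(\tau\le t).$$
Together with (4), this proves (b). ∎

**Theorem 1 (Lower bound).** *We have $\mathfrak R(\Pi_L)\ge(\mu_0/512)\,\Psi_\gamma(kw)$. The environment that witnesses this bound has the regularity stated in Lemma 1.*

*Proof.* We may assume $d=m=k$. Indeed, extra representation coordinates can be set to zero and extra action coordinates can be ignored. Coordinate projections preserve log-concavity and do not increase $W_1$.

Run Algorithm 1 with $R=\Psi_\gamma(kw)$. In case (a) of Lemma 4, the regret is at least $\mu_0R/16$. In case (b), it is at least
$$\frac12\sum_{j\ge0}\gamma^j\,\mathbb E\ell_j=\frac{1-\gamma}2\sum_{t\ge0}\gamma^t\sum_{j\le t}\mathbb E\ell_j\ge\frac{\mu_0}{512}G_\gamma(kw/R)=\frac{\mu_0}{512}R.\qquad∎$$

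### 5.2 The upper bound

An action can carry many bits, so an environment might search much faster than bisection. We now build a partition that prevents this.

Fix $\varepsilon>0$ and an integer $N\ge1$. Let $g_1,g_2,\dots:\mathbb R^d\to[0,\infty)$ be a finite or countable family of $1$-Lipschitz functions. Suppose that at every $z$, at least one $g_i(z)$ is zero and at most $N$ of them are at most $2\varepsilon$. Put $\lambda=\ln(N+1)/\varepsilon$, and draw independent thresholds $\theta_i$ with density
$$p(u)=\frac{\lambda e^{-\lambda u}}{1-e^{-\lambda\varepsilon}}\,\mathbf 1\{0\le u\le\varepsilon\}.$$
The index *selected* at $z$ is
$$I(z)=\min\{i:g_i(z)\le\theta_i\}.$$
An index $i$ is *tested* at $z$ if $i\le I(z)$. Whether $i$ is tested does not depend on $\theta_i$. We call $z$ *$h$-fragile* if some tested index satisfies $|g_i(z)-\theta_i|\le h$. If $z$ is not $h$-fragile, then $I$ is constant on the closed ball of radius $h$ around $z$.

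**Lemma 5 (Adaptive padding).** *Suppose that $z_0$ is fixed and that each $z_t$ is a fixed function of $I(z_0),\dots,I(z_{t-1})$. Then*
$$\mathbb P(z_t\text{ is $h$-fragile})\le24\cdot2^t\lambda h .$$

*Proof.* We may assume $\lambda h\le1/2$, since otherwise the bound exceeds one. Then $h\le\varepsilon$. Let $\theta$ have density $p$. The identity $e^{-\lambda\varepsilon}/(1-e^{-\lambda\varepsilon})=1/N$ gives $p(u)=\lambda(\mathbb P(\theta\ge u)+1/N)$ on $[0,\varepsilon]$. Since $e^{\lambda h}\le2$, for every $u\in[0,\infty]$ we obtain
$$\bar p(u):=\sup_{v\ge u-h}p(v)\le2\lambda\Big(\mathbb P(\theta\ge u)+\frac{\mathbf 1\{u\le2\varepsilon\}}N\Big).\tag{6}$$

Fix $i$ and condition on all the other thresholds. Define a *reference run* by setting $\theta_i=0$. Let $u_{i,j}$ be the smallest value of $g_i$ at the points of this run, up to time $j$, at which $i$ is tested. Set $u_{i,j}=\infty$ if there are no such points.

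The actual run visits the same points as the reference run, up to and including the first time at which the actual run selects $i$. Consequently,
$$\{i\text{ is selected at some time}\le j\}=\{\theta_i\ge u_{i,j}\}.\tag{7}$$

We bound the conditional probability that $i$ makes $z_t$ fragile by considering two cases.

- **The index $i$ is not selected before time $t$.** Then $z_t$ is the reference point. If $i$ is tested there, then $g_i(z_t)\ge u_{i,t}$. This case contributes at most $2h\,\bar p(u_{i,t})$.
- **The index $i$ is first selected at time $j<t$.** Then $\theta_i\ge u_{i,j}$, and $z_0,\dots,z_{j+1}$ are determined. Each later answer is either $i$ or the first other index that passes its threshold. So $z_t$ has at most $2^{t-j-1}$ possible values. This case contributes at most $2^{t-j-1}\cdot2h\,\bar p(u_{i,j})$.

It remains to sum over $i$. At most $j+1$ indices are selected by time $j$, so (7) gives $\sum_i\mathbb P(\theta_i\ge u_{i,j})\le j+1$.

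Next, suppose that $u_{i,j}\le2\varepsilon$. Then $g_i\le2\varepsilon$ at one of the actual points $z_0,\dots,z_j$, because either these points agree with the reference run or $i$ has already been selected. Hence $\sum_i\mathbb P(u_{i,j}\le2\varepsilon)\le(j+1)N$.

By (6), we get $\sum_i\mathbb E\,\bar p(u_{i,j})\le4\lambda(j+1)$. The probability that $z_t$ is fragile is therefore at most
$$8\lambda h\Big(t+1+\sum_{j<t}(j+1)2^{t-j-1}\Big)\le24\cdot2^t\lambda h.\qquad∎$$

The base of the exponential is $2$ regardless of the number of possible answers. This is what allows the upper bound to match the lower bound.

**Theorem 2 (Upper bound).** *Let $K=\min\{d,\ m\ln(e/w)\}$. Under Assumption 1, there is a deterministic $\pi\in\Pi_L$ with*
$$\mathrm{Reg}_\varrho(\pi)\le\frac{580}{1-\gamma}\,\Psi_\gamma(Kw).$$

*Proof.* Put $\varepsilon=\Psi_\gamma(Kw)$. By (3), $w\le\varepsilon\le1$. We choose scores $g_i$ and actions $b_i$ in one of two ways.

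- If $K=d$, take a maximal $\varepsilon$-separated set $\{v_i\}$ in $\mathbb R^d$. Let $b_i$ be greedy at $v_i$, and put $g_i(z)=(\|z-v_i\|-\varepsilon)_+$. Comparing volumes shows that we may take $N=7^d$.
- Otherwise, take a maximal $\varepsilon$-separated set $\{b_i\}$ in $\mathcal A$, and put $g_i(z)=\frac12(\Delta(z,b_i)-\varepsilon)_+$. We may take $N$ to be the size of this set, which is at most $(3/\varepsilon)^m$.

In both cases the scores meet the conditions stated before Lemma 5, and
$$\lambda\le3K/\varepsilon,\qquad \Delta(z,b_{I(z)})\le4\varepsilon\quad\text{for all }z.$$

Let $M(z)$ be the distance from $z$ to $\{z':I(z')\ne I(z)\}$, and define
$$\pi_\theta(z)=\min\{1,M(z)/w\}\;b_{I(z)}.\tag{8}$$
This head is $(1/w)$-Lipschitz. For two points with the same index, this follows because $M$ measures the distance to the same set. For two points $z,z'$ with different indices, the open balls of radii $M(z)$ and $M(z')$ around them are disjoint. Hence
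$$\|\pi_\theta(z)-\pi_\theta(z')\|\le\frac{M(z)+M(z')}w\le\frac{\|z-z'\|}w .$$
Since $1/w\le L$, we have $\pi_\theta\in\Pi_L$. Moreover, if $z$ is not $2w$-fragile, then $\pi_\theta(z')=b_{I(z)}$ whenever $\|z'-z\|\le\varrho$.

Consider the run that always plays $b_{I(\phi(s_t))}$, and let $\tau$ be the first time at which $\phi(s_t)$ is $2w$-fragile. Condition on the environment's noise and apply Lemma 5. A union bound gives
$$\mathbb P_{\theta,\xi}(\tau\le t)\le\min\{1,\ 96\cdot2^t\lambda w\}\le\min\{1,\ 288\cdot2^tKw/\varepsilon\}.$$
Under *every* $\varrho$-distractor, $\pi_\theta$ takes the same actions as this run before time $\tau$. By (2),
$$\mathrm{Reg}_\varrho(\pi_\theta)\le\sum_{t\ge0}\gamma^t\big(4\varepsilon+2\,\mathbb P_\xi(\tau\le t)\big).$$
The mean of the right side over $\theta$ is at most
$$\frac{4\varepsilon+576\,G_\gamma(Kw/\varepsilon)}{1-\gamma}=\frac{580\,\varepsilon}{1-\gamma}.$$
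Some fixed $\theta$ therefore satisfies the claimed bound. ∎

### 5.3 The minimax rate

The two bounds together give our main result.

**Theorem 3 (The cost of a smooth head).** *For all $d,m,\gamma$,*
$$\Psi_\gamma(kw)\ \lesssim\ \mathfrak R(\Pi_L)\ \lesssim\ \frac{\Psi_\gamma(Kw)}{1-\gamma}.$$
*Here $K=k$ if $d\le m$, and $k\le K\le\min\{d,k\ln(e/w)\}$ in general. In particular, $\mathfrak R(\Pi_L)\asymp_{\gamma,d,m}\Psi_\gamma(w)$. For $0<x\le1$ and $\beta=\log_2(1/\gamma)$,*
$$\Psi_\gamma(x)\asymp_\gamma\begin{cases}\sqrt x,&\gamma<1/2,\\[2pt] \sqrt{x\ln(e/x)},&\gamma=1/2,\\[2pt] x^{\beta/(1+\beta)},&\gamma>1/2.\end{cases}$$
*The same bounds hold for the class of deterministic heads in $\Pi_L$.*

*Proof.* By Theorems 1 and 2 and by (3), it remains to evaluate $\Psi_\gamma$. For $0<u\le1$ and $n=\lceil\log_2(1/u)\rceil$,
$$G_\gamma(u)=\gamma^n+(1-\gamma)\,u\sum_{t<n}(2\gamma)^t .$$
In the three regimes, this has order $u$, $u\ln(e/u)$ and $u^\beta$, respectively. Now solve $\varepsilon=G_\gamma(x/\varepsilon)$. In the middle regime, $\sqrt x\le\varepsilon\le1$ gives $\ln(e\varepsilon/x)\asymp\ln(e/x)$. ∎

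**Remark 1:** Take $\varrho=0$ and $\gamma>1/2$. Since $G_\gamma(u)\ge u^\beta/2$ on $(0,1]$, a guarantee of regret at most $\varepsilon$ requires
$$L\ge k\,(c_0/\varepsilon)^{1+1/\beta}\qquad\text{for }\varepsilon<c_0,$$
where $c_0>0$ is universal. The exponent is asymptotic to $\ln2/(1-\gamma)$ as $\gamma\to1$. By Lemma 1, this happens even when the state Lipschitz constant of the dynamics is below $1/\gamma$.

**Remark 2:** Take $L=\infty$. In the environment of Theorem 1, every continuous log-concave head with sufficiently small training suboptimality has generalization gap $\gtrsim\Psi_\gamma(k\varrho)$. The greedy head is optimal in training and has gap at most $2\varrho/(1-\gamma)$.

**Remark 3:** Lyu et al. (2024) compare distracted and clean actions along a common state sequence, whereas we let the distracted action drive the state. Theorem 1 also holds when distracted actions are scored along the clean trajectory. The distractor in Lemma 4 does nothing before the first visit to $E$, so (4) is unaffected.

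## 6. Discussions

**Does the lower bound need a lossy encoder?** The encoder in Algorithm 1 discards the search variables, which do not affect $Q^*$. It is enough to give them a small weight.

**Corollary 1.** *For $d\ge4$, the bound $\mathfrak R(\Pi_L)\gtrsim\Psi_\gamma(kw)$ holds even if the encoder must be linear, injective and $1$-Lipschitz.*

*Proof.* Use Algorithm 1 in dimension $k'=\min\{m,\lfloor(d-1)/3\rfloor\}\ge k/6$. Take the encoder $\phi_\kappa(s)=(z,\kappa y,\kappa b,\kappa\delta)$ with $0<\kappa\le1$, padded with zeros. Given a head $\pi$, put $\pi_0(z)=\pi(z,0)$.

If $\varrho>0$, take $\kappa=\varrho/4$. The distractor erases $(y,b,\delta)$, which moves the representation by at most $\varrho/2$. It uses the remaining $\varrho/2$ as in Theorem 1 for the head $\pi_0$. The claim follows from (3).

If $\varrho=0$, then $L<\infty$. Couple the clean runs of $\pi$ and $\pi_0$, using an optimal $W_1$-coupling of the actions at each step. Then
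$$\mathbb E\|a_t-a_t^0\|\le L\,\mathbb E\|z_t-z_t^0\|+2L\kappa .$$
The dynamics and the loss are Lipschitz, so the first $n$ expected losses differ by $O_{n,L}(\kappa)$, uniformly in $\pi$. Choose $n$ so that the discounted tail is below a quarter of the bound in Theorem 1. Then choose $\kappa$ so that these differences sum to less than another quarter. ∎

**Can randomization restore a good rate?** Log-concave action noise cannot, by Theorem 1. Resampling the decision boundary at each step can. Let $\Pi_L^{\rm re}$ consist of the reparameterized heads $a_t=\pi(z,\omega_t)$, where the $\omega_t$ are i.i.d. and each map $\pi(\cdot,\omega)$ is $L$-Lipschitz. Their action laws may have several modes.

**Theorem 4.** *For $L<\infty$, we have $\mathfrak R(\Pi_L^{\rm re})\asymp(\varrho+\sqrt{k/L})/(1-\gamma)$.*

*Proof.* For the lower bound, Lemma 2 gives the first term. For the second, freeze the state in Algorithm 1 and take $R=\sqrt{k/L}$. Apply Lemma 4 with $t=0$ and no distractor to each map $\pi(\cdot,\omega)$. The expected loss is $\gtrsim\sqrt{k/L}$ at every step.

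For the upper bound, note that the distracted representation at time $t$ is independent of $\omega_t$. Since $\Delta$ is $2$-Lipschitz in $z$, identity (2) shows that it suffices to achieve
$$\mathbb E_\omega\,\Delta(z,\pi(z,\omega))\lesssim\sqrt{k/L}\qquad\text{for every fixed }z.$$
If $k=d$, use (8) with $1/L$ in place of $w$, the first family of scores, $\varepsilon=\sqrt{d/L}$ and $\omega=\theta$. Lemma 5 with $t=0$ bounds the expectation by $4\varepsilon+144d/(L\varepsilon)$.

If $k=m$, put $h=1/L$, let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and draw $\omega\sim N(0,hI)$. Define
$$\Phi_z(v)=\max_{a\in\mathcal A}\{q(z,a)+v\cdot a\},\qquad 
\pi(z,\omega)=\nabla_\omega\mathbb E_\zeta\Phi_z(\omega+h\zeta)=h^{-1}\mathbb E_\zeta[\zeta\,\Phi_z(\omega+h\zeta)].$$
The function $\Phi_z$ is convex and $1$-Lipschitz, so $\pi(z,\omega)\in\mathcal A$. Also $|\Phi_z-\Phi_{z'}|\le\|z-z'\|$. Testing the last expression against unit vectors shows that $\pi(\cdot,\omega)$ is $L$-Lipschitz.

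Let $a_\omega$ attain $\Phi_z(\omega)$. Comparing it with a fixed greedy action gives $\mathbb E\Delta(z,a_\omega)\le\mathbb E\|\omega\|\le\sqrt{mh}$. Next, consider
$$F(v)=\mathbb E_\zeta\Phi_z(\omega+v+h\zeta)-\Phi_z(\omega)-a_\omega\cdot v.$$
This function is convex and nonnegative, so $F(v)\ge(\nabla F(0)\cdot v)_+$. Moreover, $\nabla F(0)=\pi(z,\omega)-a_\omega$. Averaging over $v\sim N(0,h^2I)$ and then over $\omega$ gives
$$\frac h3\,\mathbb E\|\pi(z,\omega)-a_\omega\|\le\mathbb E\Phi_z\big(\sqrt{h+2h^2}\,\zeta\big)-\mathbb E\Phi_z\big(\sqrt h\,\zeta\big)\le h^{3/2}\sqrt m .$$
Hence $\mathbb E\Delta(z,\pi(z,\omega))\le4\sqrt{m/L}$. ∎

## 7. Conclusions and Limitations

We determined the minimax test regret of smooth deterministic and log-concave heads in visual RL, as a function of the representation deviation and the Lipschitz constant. The rate changes at $\gamma=1/2$, and its exponent tends to zero as the effective horizon grows. How much a small representation deviation guarantees thus depends strongly on the class of heads. Greedy heads and resampled heads both have exponents that do not depend on the horizon.

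Our results have the following limitations.

1. They are worst-case statements. The distractor may depend on the head, the constants are not optimized, and we make no empirical claim about benchmark tasks.
2. The bounds in Theorem 3 differ by a factor $1/(1-\gamma)$, and by at most a further logarithm when $d>m$.
3. The lower bound uses an encoder that suppresses some state variables. We do not know the rate when the encoder is well-conditioned and the state Lipschitz constant of the dynamics is also below $1/\gamma$.
4. Squashed Gaussians need not be log-concave, so Theorem 1 covers them only when they are deployed deterministically.
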